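# MINIMAX DENSITY ESTIMATION UNDER DOEBLIN'S CONDITION AND THE LIMITS OF DELTA-SEQUENCES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Walter and Blum [15] treated the usual linear estimators of a density together, as averages of a delta-sequence over an independent sample. Following work of Roussas [12] and Rosenblatt [11] on kernel estimators, Prakasa Rao [10] extended the method to stationary Markov processes satisfying Doeblin's condition. For a density in $\mathrm{Lip}\,\lambda$, $0<\lambda\le1$, and a delta-sequence of type 1, his Theorem 4.1 bounds the mean square error at each point by $C_0m/n+C_1m^{-2\lambda}$. The constant $C_0$ has the order of the mixing time $T$. The best choice of $m$ therefore gives an error of order $(T/n)^a$, where $a=\lambda/(2\lambda+1)$.

Doeblin's condition involves a finite measure $\varphi$, a number of steps $\nu$ and a number $\varepsilon>0$. These do not control $T$, and the proof in [10] uses the condition only through the rate of mixing. Later bounds in terms of mixing coefficients (Viennet [14], Dedecker and Merlevède [3]) or a spectral gap (Aeckerle-Willems, Klebanov and Weissmann [1]) likewise multiply the variance by a measure of dependence. The covariances are known to be of smaller order when joint densities are bounded (cf. Bertin and Klutchnikoff [2]), but Doeblin's condition gives no such bound. Lower bounds involving the speed of mixing are known for estimating a finite transition matrix (Wolfer and Kontorovich [16]). We know of no earlier determination of the minimax risk for a density in terms of both Doeblin's constants and $T$.

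In this paper we make that determination. Let $\varphi(R)\le\varepsilon M$, $\kappa=\min(T,\nu/\varepsilon)$ and $N=n/T$. For $\varepsilon\le1/4$, $M\ge36$, $1\le T\le n$ and $1\le q<\infty$, the minimax $L^q$ risk on the unit interval is
$$
(\kappa/n)^a+N^{-a}\min\{1,\,MN^{-1/(2\lambda+1)}\}^{1/\max(q,2)},
$$
up to factors depending only on $\lambda$ and $q$. We also find the minimax uniform and pointwise risks. One estimator, depending only on $\lambda$, attains all of them. This shows how far the bound of [10] can be improved when $\nu$, $\varepsilon$ and $M$ are fixed.

(i) For the pointwise risk, $(T/n)^a$ cannot be improved.

(ii) For $q\le2$, it improves to $n^{-a}+(T/n)^{1/2}$, and a delta-sequence attains this.

(iii) For $2<q<\infty$, the rate $n^{-a}$ of the independent case is attainable exactly when $T=O(n^{1/(1+\lambda q)})$. At this order of $T$, every delta-sequence estimator loses a power of $n$. We find the best rate of such estimators as well.

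The lower bounds use only reversible processes with continuous transition densities, with $\varphi$ a known multiple of Lebesgue measure on an interval. The last section treats bounded transition densities, for which the loss in (iii) disappears.

For independent observations, linear estimators can be suboptimal when the smoothness of the density varies from place to place (Donoho et al. [4]). They are rate optimal for $\mathrm{Lip}\,\lambda$ and $L^q$ loss on an interval. In (iii) it is the strength of the dependence that varies from place to place.

## 2. Preliminaries

Fix $0<\lambda\le1$. Let $\{X_i\}$ be a stationary Markov process on the real line $R$ with a continuous transition density. Write $p^{(j)}(\xi,A)$ for its $j$-step transition measure and $\pi$ for its stationary distribution. We suppose that $\pi$ has a density $f$ with
$$|f(x)-f(y)|\le|x-y|^\lambda .\tag{2.1}$$
Integration over an interval of length one shows that $f\le2$.

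Let $\mathcal D=\mathcal D(\nu,\varepsilon,M,T)$ be the class of such processes with the following two properties. First, for some measure $\varphi$ with $\varphi(R)\le\varepsilon M$,
$$p^{(\nu)}(\xi,A)\le1-\varepsilon\quad\text{for all }\xi\text{ whenever }\varphi(A)\le\varepsilon .\tag{2.2}$$
Second, for all $\xi$, $A$ and $j\ge0$,
$$|p^{(j)}(\xi,A)-\pi(A)|\le e^{1-j/T}.\tag{2.3}$$
Here (2.2) is Doeblin's condition as stated in [5] and [10]. The bound $r\rho^j$ used in [10] implies (2.3) whenever $T\ge\max(1,\log r)/\log(1/\rho)$.

Throughout, $\nu$ is a positive integer and
$$0<\varepsilon\le1/4,\qquad M\ge36,\qquad1\le T\le n.\tag{2.4}$$
Besides $a$, $\kappa$ and $N$ from Section 1, we use
$$m_*=N^{1/(2\lambda+1)},\qquad M_*=\min(M,m_*),\qquad\theta=M_*/m_* .$$
Note that $m_*^{-\lambda}=(m_*/N)^{1/2}=N^{-a}$ and $M_*/N=N^{-2a}\theta$.

An estimator $\hat f(x)$ is a measurable function of $x,X_1,\dots,X_n$. Its maximal risks are
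$$\mathcal R_q(\hat f)=\sup_{\mathcal D}\Big(\mathrm E\int_0^1|\hat f-f|^q\Big)^{1/q}\quad(1\le q<\infty),$$
$$\mathcal R_\infty(\hat f)=\sup_{\mathcal D}\mathrm E\sup_{0\le x<1}|\hat f(x)-f(x)|,$$
$$\mathcal R_{\rm pt}(\hat f)=\sup_{\mathcal D}\sup_{0\le x<1}\big(\mathrm E[\hat f(x)-f(x)]^2\big)^{1/2}.$$
The last corresponds to the criterion of [10]. A *delta-sequence estimator* is any estimator of the form
$$\hat f(x)=\frac1n\sum_{i=1}^n\delta(x,X_i),\tag{2.5}$$
with $\delta$ nonrandom, bounded and measurable. It may depend on $n$, $q$ and all the parameters of the class, and it need not be positive or a function of $x-y$.

The letters $c,C$ denote positive constants depending at most on $\lambda$ and $q$, and $\asymp$ means equality up to such constants. For a random variable, $\|Y\|_t=(\mathrm E|Y|^t)^{1/t}$.

We shall use two known results.

(A) (Freedman [6].) Let $S$ be a sum of martingale differences bounded in absolute value by $b$, and let $\langle S\rangle$ be the sum of their conditional variances. Then $\mathrm P(|S|\ge y,\ \langle S\rangle\le w)\le2\exp\{-y^2/(2w+2by)\}$.

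(B) (Tsybakov [13], Theorem 2.5.) Let $P_0,\dots,P_H$, $H\ge2$, be laws whose parameters are at mutual distance at least $2d$. Suppose that the Kullback divergences satisfy $\mathrm{KL}(P_i,P_0)\le(\log H)/16$. Then every estimator has error at least $d$ with probability at least $1/4$ under one of these laws.

## 3. Moments of delta-sequence estimators

For a Borel set $A$, put $S=\sum_{i=1}^n\chi_A(X_i)$ and $s=n\pi(A)$. The first lemma combines Kac's moment argument with the usual martingale approximation.

LEMMA 3.1. *Suppose that a stationary Markov process with kernel $P$ satisfies $\sum_{j\ge0}\sup_\xi|P^j(\xi,A)-\pi(A)|\le B$, where $B\ge1$. Then*
$$\|S-s\|_t\le C\{(sBt)^{1/2}+Bt\},\qquad t\ge1,\tag{3.1}$$
*with an absolute constant $C$, and*
$$\mathrm E|S-s|^q\le C\{(sB)^{q/2}+sB^{q-1}\},\qquad 2\le q<\infty.\tag{3.2}$$

PROOF. We may assume $\pi(A)>0$. Suppose $h\ge0$ and $\sum_{j<l}P^jh\le\beta$ everywhere. Ordering the indices in the expansion of the $k$th power and conditioning successively gives, for any law of $X_1$,
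$$\mathrm E\Big[\sum_{i=1}^lh(X_i)\Big]^k\le k!\,\beta^{k-1}\,\mathrm E\sum_{i=1}^lh(X_i)\le k!\,\beta^k.\tag{3.3}$$

Let $\bar\chi=\chi_A-\pi(A)$ and $G=\sum_{j\ge0}P^j\bar\chi$. Then $|G|\le B$, $G-PG=\bar\chi$, and
$$S-s=\sum_{i=1}^n\{G(X_{i+1})-PG(X_i)\}+G(X_1)-G(X_{n+1}).$$
The summands are martingale differences bounded by $2B$. Their conditional variances are $h(X_i)$, where
$$h=P(G^2)-(PG)^2\le P(G^2)-G^2+2B|\bar\chi|.$$
Take $l=\lceil B/\pi(A)\rceil$, so that $l\pi(A)\le2B$. Then
$$\sum_{j<l}P^jh\le B^2+2B\{2l\pi(A)+B\}\le11B^2.$$
By (3.3), $\mathrm E\exp\{\sum_{i\le l}h(X_i)/(22B^2)\}\le2$ for every initial law. Applying this to successive blocks of length $l$, we get
$$\mathrm E\exp\Big\{\sum_{i\le n}h(X_i)/(22B^2)\Big\}\le2^{1+s/B}.$$
Hence $\sum_{i\le n}h(X_i)\le22B^2(1+s/B+t)$ except with probability $e^{-t}$. By (A), for each $t\ge1$ we have $|S-s|\le C\{(sBt)^{1/2}+Bt\}$ except with probability $3e^{-t}$. Integrating this tail bound gives (3.1).

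If $s>B$, (3.2) follows from (3.1). If $s\le B$, apply (3.3) to $\chi_A$ with $l=n$ and $\beta=2B$. This gives $\mathrm ES^k\le k!(2B)^{k-1}s$. Now (3.2) follows from $(S/B)^q\le S/B+(S/B)^{\lceil q\rceil}$ and $s^q\le sB^{q-1}$. ∎

We next split the kernel into a dominated part and a strict contraction. The idea is classical in the study of Doeblin's condition (cf. Yosida and Kakutani [17]). Here it serves to localize the effect of $T$.

LEMMA 3.2. *For each process in $\mathcal D$ there is a measure $\mu$ with $\mu(R)\le M$ such that (3.1) and (3.2) hold for every $A$ with*
$$B=\kappa+T\min\{1,\mu(A)\}.$$

PROOF. Let $P=p^{(\nu)}$, with density $k(\xi,y)$. Let $\varphi'$ be the density of the absolutely continuous part of $\varphi$. Put
$$Q(\xi,dy)=\min\{k(\xi,y),\varphi'(y)\}\,dy,\qquad V=P-Q.$$
Fix $\xi$, and let $E$ be the set where $k(\xi,\cdot)>\varphi'$, less a Lebesgue null set carrying the singular part of $\varphi$. If $\varphi(E)\le\varepsilon$, then $Q(\xi,R)\ge P(\xi,E^c)\ge\varepsilon$ by (2.2). Otherwise $Q(\xi,R)\ge\varphi(E)>\varepsilon$. Thus $V(\xi,R)\le1-\varepsilon$, and
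$$\mu=\sum_{i\ge0}\varphi V^i$$
has mass at most $\varphi(R)/\varepsilon\le M$.

By (2.3), Lemma 3.1 always applies to the original process with $6T$ in place of $B$. This proves the assertion when $\kappa=T$ or $\mu(A)\ge1$.

Suppose then that $\kappa=\nu/\varepsilon<T$ and $\mu(A)<1$. Expansion according to the last factor $Q$ gives
$$P^j\chi_A=V^j\chi_A+\sum_{i<j}P^{j-1-i}h_i,\qquad h_i=QV^i\chi_A,$$
where $0\le h_i\le\varphi V^i(A)$. Subtract from this identity its integral with respect to $\pi$, and apply (2.3) to each $h_i$. We obtain
$$\sum_{j\ge0}\sup_\xi|P^j(\xi,A)-\pi(A)|\le\frac1\varepsilon+\mu(A)\sum_{j\ge0}e^{1-j\nu/T}\le\frac{6B}\nu .$$
Divide $X_1,\dots,X_n$ into $\nu$ subsequences according to the index modulo $\nu$. Each is stationary with kernel $P$ and has at most $2n/\nu$ terms. Apply Lemma 3.1 to each and add the $\nu$ bounds by Minkowski's inequality. The powers of $\nu$ cancel in both (3.1) and (3.2). ∎

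Let $D_k(x)$ be the half-open dyadic interval of length $2^{-k}$ containing $x$. The histogram
$$\hat f_k(x)=\frac{2^k}n\sum_{i=1}^n\chi_{D_k(x)}(X_i)$$
is of the form (2.5), and its bias is at most $b_k=2^{-k\lambda}$. Put
$$Y_k=\hat f_k-\mathrm E\hat f_k,\qquad w_k(x)=\min\{1,\mu(D_k(x))\},\qquad v_k=\frac{\kappa2^k}n+\frac{2^kw_k}N .$$
Since $\pi(D_k(x))\le2^{1-k}$, Lemma 3.2 gives, at every $x$,
$$\mathrm E|Y_k|^q\le C(v_k^{q/2}+v_k^{q-1}),\qquad q\ge2,\tag{3.4}$$
and $\|Y_k\|_t\le C\{(v_kt)^{1/2}+v_kt\}$. Markov's inequality with $t=cb_k^2/v_k$ gives
$$\mathrm P(|Y_k|>b_k)\le\exp(1-cb_k^2/v_k),\tag{3.5}$$
the bound being trivial if $t<1$. Finally,
$$\int_0^1w_k\le\min(1,M2^{-k}).\tag{3.6}$$

## 4. Estimation via intersections of intervals

The measure $\mu$ is unknown, so the resolution must be chosen from the data at each point. We intersect intervals, as in Goldenshluger and Nemirovski [7], a method related to that of Lepskii [8]. The widths are set by the bias instead of the variance. Liu and Gao [9] use such a reversal for an unknown proportion of contamination.

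Consider the decreasing sequence of intervals
$$[0,2]\cap\bigcap_{0\le k<l}[\hat f_k(x)-2b_k,\ \hat f_k(x)+2b_k],\qquad l=0,1,\dots,n.$$
Let $\tilde f(x)$ be the midpoint of its last nonempty member. If $|Y_k(x)|\le b_k$ for all $k<l$, the $l$th member contains both $f(x)$ and $\tilde f(x)$, and its length is at most $8b_l$. Considering the first $k$ with $|Y_k(x)|>b_k$, we see that for every $0\le K\le n$,
$$|\tilde f(x)-f(x)|\le8\max\Big\{b_K,\ \max_{k<K}b_k\chi_{\{|Y_k(x)|>b_k\}}\Big\}.\tag{4.1}$$
By (3.5), $b_k^q\,\mathrm P(|Y_k|>b_k)\le C(v_k/b_k)^q$. Hence, for $q\ge2$,
$$\|\tilde f(x)-f(x)\|_q^2\le C\Big\{b_K^2+\sum_{k<K}v_k(x)^2/b_k^2\Big\}.\tag{4.2}$$

THEOREM 4.1. *Under (2.4), the estimator $\tilde f$ satisfies*
$$\mathcal R_{\rm pt}(\tilde f)\le CN^{-a},\tag{4.3}$$
$$\mathcal R_q(\tilde f)\le C\big\{(\kappa/n)^a+N^{-a}\theta^{1/\max(q,2)}\big\},\qquad1\le q<\infty,\tag{4.4}$$
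$$\mathcal R_\infty(\tilde f)\le C\Big\{\Big(\frac{\kappa\log(en/\kappa)}n\Big)^a+\Big(\frac{\log(eM_*)}N\Big)^a\Big\}.\tag{4.5}$$

PROOF. We have $v_k\le2^{k+1}/N$. Take for $K$ in (4.2) the least integer with $2^K\ge m_*$. Summing a geometric series gives
$$\|\tilde f(x)-f(x)\|_q\le CN^{-a}\tag{4.6}$$
for every $x$ and every finite $q\ge2$. This contains (4.3).

It is enough to prove (4.4) for $q\ge2$. On $[0,1)$ define
$$g_k(x)=2^k\mu(D_k(x))/N,\qquad\sigma(x)=\inf\{k\ge0:g_k(x)>b_k^2\},$$
$$\zeta^2=b_\sigma^2+\sum_{k<\sigma}g_k^2/b_k^2,$$
with $b_\infty=0$. Let $K_0$ be the least integer with $2^{K_0}\ge(n/\kappa)^{1/(2\lambda+1)}$. Use (4.2) with $K=\min\{K_0,\sigma(x)\}$ and $v_k\le\kappa2^k/n+g_k$. Together with (4.6), this yields
$$\|\tilde f(x)-f(x)\|_q\le C\big[(\kappa/n)^a+\min\{\zeta(x),N^{-a}\}\big].\tag{4.7}$$

We claim that
$$\int_0^1\zeta^2\le CM/N.\tag{4.8}$$
The sets $\{\sigma=k\}$ are disjoint, and the $k$th is a union of dyadic intervals of length $2^{-k}$. Therefore
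$$\int_0^1b_\sigma^2\le\int_{\{\sigma<\infty\}}g_\sigma\le M/N.$$
Put $e_k=\int_{\{\sigma>k\}}g_k^2/b_k^2$. Since $e_k\le b_k^2$, the series $\sum e_k$ converges. The value $g_k(x)$ is the average of $g_{k+1}$ over $D_k(x)$, and on $\{\sigma=k+1\}$ we have $g_{k+1}\le2g_k\le8b_{k+1}^2$. By Jensen's inequality,
$$4^\lambda e_k\le\int_{\{\sigma>k\}}g_{k+1}^2/b_{k+1}^2\le e_{k+1}+8\int_{\{\sigma=k+1\}}g_\sigma .$$
Summation gives $(4^\lambda-1)\sum e_k\le8M/N$, which proves (4.8). It follows that
$$\int_0^1\min(\zeta,N^{-a})^q\le CN^{-a(q-2)}\min(M/N,N^{-2a})=CN^{-aq}\theta .$$
With (4.7), this proves (4.4).

For (4.5), put $L_1=\log(en/\kappa)$ and $L_2=\log(eM_*)$, and define $m_1\ge1$ by
$$m_1^{2\lambda+1}=\min\{n/(\kappa L_1),\,N/L_2\}.$$
Let $2^k<m_1$ and $y=(m_1/2^k)^{2\lambda+1}$. Then $b_k^2/v_k\ge\frac y2\min(L_1,L_2/w_k)$. By (3.6), the values of $w_k$ on the $2^k$ dyadic subintervals of $[0,1)$ add up to at most $M_*$. Also $e^{-u/w}\le we^{-u}$ for $u\ge1$ and $0<w\le1$.

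Let $z=cy/2$, with $c$ as in (3.5). If $z\ge1$, summing (3.5) over these subintervals gives
$$\mathrm P\Big(\sup_{[0,1)}|Y_k|>b_k\Big)\le e\,\{2^ke^{-zL_1}+M_*e^{-zL_2}\}\le2e^{1-z}.$$
Whatever the value of $z$, the probability is thus at most $C/y$. Apply (4.1) with the least $K$ such that $2^K\ge m_1$. We obtain
$$\mathcal R_\infty(\tilde f)\le Cm_1^{-\lambda}+C\sum_{2^k<m_1}b_k(2^k/m_1)^{2\lambda+1}\le Cm_1^{-\lambda},$$
which is (4.5). ∎

## 5. Examples of slowly mixing processes

We first describe a process driven by an unobserved label. We then show that members of $\mathcal D$ can imitate it, by storing the label in the fine structure of the observed state.

Let $\psi_0(y)=(2-|y|)_+/4$ and $\psi_1(y)=\psi_0(y-5)$. These are densities on $[-2,2]$ and $[3,7]$. Given an integer $m\ge1$, put $\eta=1/(32m)$ and $I_j=[(j-1)/m,j/m]$. Let $B_j^+$ and $B_j^-$ be the symmetric triangular densities on the two halves of $I_j$, and put $u_j=\eta(B_j^+-B_j^-)$. Then $u_j$ has Lipschitz constant $m/2$, and
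$$\max|u_j|=\frac18,\qquad\int|u_j|^q=\frac{8^{-q}}{(q+1)m}.\tag{5.1}$$

Choose a set $\Gamma\subset\{1,\dots,m\}$ with $J\ge1$ elements, a number $0\le\alpha\le m^{-\lambda}/2$, and $\omega\in\{-1,0,1\}^\Gamma$. The labels $z$ are $0$ and the pairs $(j,\pm)$ with $j\in\Gamma$. To them we attach the probabilities and densities
$$\pi_{j,\pm}=2\eta(1\pm\alpha\omega_j),\qquad F_{j,\pm}=\tfrac12(B_j^\pm+\psi_1),$$
$$\pi_0=1-4J\eta,\qquad F_0=\pi_0^{-1}\Big\{(1-2J\eta)\psi_0-\eta\sum_{j\in\Gamma}(B_j^++B_j^-)\Big\}.$$
The function $F_0$ is a density because $\psi_0\ge1/4$ on $[0,1]$ and $\eta B_j^\pm\le1/8$. Note that $\pi_0\ge7/8$, that $\pi_{j,\pm}\ge\eta$, and that the $F_z$ do not depend on $\omega$. The mixture is
$$f_\omega=\sum_z\pi_zF_z=(1-2J\eta)\psi_0+2J\eta\psi_1+\alpha\sum_{j\in\Gamma}\omega_ju_j.\tag{5.2}$$
It is at most 1, and it is positive on $(-2,2)\cup(3,7)$. It satisfies (2.1), because
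$$|f_\omega(x)-f_\omega(y)|\le\tfrac12\min(1,|x-y|)+\tfrac\alpha2\min(1,m|x-y|).$$

Let $1/T\le\gamma\le1$. Draw a label from $(\pi_z)$ at time 1. At each later time, independently, draw a new label with probability $\gamma$ and otherwise keep the old one. Given the labels, let the observations be independent, with density $F_z$ when the label is $z$. Denote by $P_\omega$ the law of the first $n$ observations.

Write $f=f_\omega$. Call a family $(W_z)$ of continuous nonnegative functions on $R$ *admissible* if $\sum_zW_z=1$ and
$$\int_UW_zf=\pi_z\int_UF_z\qquad\text{for }U=[-2,2]\text{ and }U=[3,7].$$
Such a family defines the transition density
$$p_W(\xi,y)=\gamma f(y)+(1-\gamma)\sum_zW_z(\xi)\frac{W_z(y)f(y)}{\pi_z}.\tag{5.3}$$
It is continuous, and reversible with respect to $f$.

LEMMA 5.1. *(i) Suppose that $\gamma\ge2\varepsilon/\nu$ or that $J\le M/36$. Then the stationary process defined by (5.3) belongs to $\mathcal D$, with $\varphi$ equal to $\varepsilon M$ times the uniform distribution on $[-2,7]$.*

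*(ii) The expectation under $P_\omega$ of any nonnegative measurable function of $X_1,\dots,X_n$ is at most the supremum of its expectations under the processes (5.3).*

PROOF. (i) The sum over $z$ in (5.3) is a kernel preserving $\pi$. Hence $p^{(j)}(\xi,\cdot)\ge\{1-(1-\gamma)^j\}\pi$, which gives (2.3).

Let $\varphi(A)\le\varepsilon$. Then $A\cap[-2,7]$ has Lebesgue measure at most $9/M\le1/4$, so $\pi(A)\le1/4$. If $\gamma\ge2\varepsilon/\nu$, then
$$p^{(\nu)}(\xi,A^c)\ge\tfrac34(1-e^{-2\varepsilon})\ge\varepsilon .$$

Suppose instead that $J\le M/36$. The density $W_0f/\pi_0$ is at most $8/7$. For $z\ne0$, the density $W_zf/\pi_z$ has half of its mass on $[3,7]$, where it is at most $J$. It therefore gives $A$ mass at most $1/2+9J/M\le3/4$. So every component of (5.3) gives $A$ mass at most $3/4$, and
$$p^{(\nu)}(\xi,A)\le\sup_{\xi'}p^{(1)}(\xi',A)\le3/4\le1-\varepsilon .$$

(ii) Cut $[-2,2]$ and $[3,7]$ into intervals $D$ of length $1/k$. By means of the distribution function of $f$, regard each $D$ as a circle of length $\int_Df$. Divide this circle into arcs of lengths $\pi_z\int_DF_z$, and rotate the division uniformly at random, independently for different $D$. Let $E_z$ be the union of the arcs labelled $z$. If $y\in D$ and $f(y)>0$, then
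$$\mathrm P(y\in E_z)=\frac{\pi_z\int_DF_z}{\int_Df}\longrightarrow\frac{\pi_zF_z(y)}{f(y)}\qquad(k\to\infty).$$

For the moment put $W_z=\chi_{E_z}$ in (5.3), and let $\Pi(z,z')=\gamma\pi_{z'}+(1-\gamma)\chi_{\{z=z'\}}$. At a point with $x_i\in E_{z_i}$, the joint density of $n$ observations is
$$\prod_{i=1}^nf(x_i)\prod_{i=2}^n\frac{\Pi(z_{i-1},z_i)}{\pi_{z_i}}.$$
For large $k$, distinct points $x_i$ lie in different intervals, so their labels are independent. The average of the joint density over the rotations therefore converges almost everywhere to
$$\sum_{z_1,\dots,z_n}\pi_{z_1}\prod_{i=2}^n\Pi(z_{i-1},z_i)\prod_{i=1}^nF_{z_i}(x_i),$$
which is the density of $P_\omega$. Fatou's lemma proves (ii) with indicator families in place of admissible ones.

For fixed sets $E_z$, the label changes at finitely many points of $(-2,2)\cup(3,7)$. At each of them, replace the two jumps by short complementary ramps which, as functions of $\int_{-\infty}^yf$, are linear and centred at the jump. This preserves the required integrals. Extend the functions to a continuous partition of unity on $R$; the resulting family is admissible. As the ramps shrink, the joint densities converge almost everywhere to that of the indicator family. A second application of Fatou's lemma completes the proof. ∎

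THEOREM 5.1. *Under (2.4), every estimator satisfies the reverse of each of (4.3), (4.4) and (4.5), with a constant $c>0$ in place of $C$. Their right sides are therefore the minimax risks, up to constants. This remains true if $\mathcal D$ is restricted to reversible processes satisfying (2.2) with the measure $\varphi$ of Lemma 5.1.*

PROOF. By Lemma 5.1, it suffices to bound risks under the laws $P_\omega$, provided one of the conditions in part (i) holds.

The expected number of labels drawn is $1+(n-1)\gamma\le2n\gamma$, and only their distribution depends on $\omega$. If $\omega$ and $\omega'$ differ in one coordinate, the data processing inequality gives
$$\mathrm{KL}(P_\omega,P_{\omega'})\le2n\gamma\sum_z\frac{(\pi_z-\pi'_z)^2}{\pi'_z}\le\frac{2n\gamma\alpha^2}m.$$
For a number $L>0$ to be specified, take
$$\alpha=\tfrac16\min\big\{m^{-\lambda},\,(mL/(n\gamma))^{1/2}\big\}.$$
The divergence is then at most $L/18$.

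First let $L=1$. We follow Assouad's argument. Let $\omega,\omega'\in\{-1,1\}^\Gamma$ differ only at $j$. By Pinsker's inequality, their laws are at total variation distance at most $1/2$. Hence, for $x\in I_j$,
$$\mathrm E_\omega|\hat f(x)-f_\omega(x)|^q+\mathrm E_{\omega'}|\hat f(x)-f_{\omega'}(x)|^q\ge|\alpha u_j(x)|^q .$$
Averaging over $\omega$ and using (5.1), we get
$$\mathcal R_{\rm pt}(\hat f)\ge c\alpha,\qquad\mathcal R_q(\hat f)\ge c\alpha(J/m)^{1/q}.\tag{5.4}$$
We make three choices.

(a) Let $\gamma=\max(1/T,2\varepsilon/\nu)\asymp1/\kappa$ and $J=m=\lceil(n\gamma)^{1/(2\lambda+1)}\rceil$. Then $\alpha\asymp(\kappa/n)^a$.

(b) Let $\gamma=1/T$, $m=\lfloor m_*\rfloor$ and $J=\min(m,\lfloor M/36\rfloor)$. Then $\alpha\asymp N^{-a}$ and $J/m\asymp\theta$.

(c) Let $\gamma=1/T$ and $J=m=\min(\lfloor m_*\rfloor,\lfloor M/36\rfloor)$. Then $\alpha\asymp N^{-a}\theta^{1/2}$.

By (5.4), choice (b) gives the reverse of (4.3). Choices (a) and (b) give the reverse of (4.4) for $q\ge2$, and (a) and (c) give it for $q<2$.

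For the uniform risk, let $L=\log(2J)$. Use $\omega=0$ and the $2J$ vectors with exactly one nonzero coordinate. The corresponding densities are at mutual uniform distance at least $\alpha/8$, so (B) gives $\mathcal R_\infty(\hat f)\ge c\alpha$.

Take $\gamma=1/T$, $m=\lceil\{N/\log(eM_*)\}^{1/(2\lambda+1)}\rceil$ and $J=\min(m,\lfloor M/36\rfloor)$. Then $m\ge m_*/\log(em_*)\ge m_*^{1/2}/2$. Hence $L\ge c\log(eM_*)$ and $\alpha\ge c\{\log(eM_*)/N\}^a$. In the same way, $\gamma$ as in (a) and $J=m=\lceil\{n\gamma/\log(en\gamma)\}^{1/(2\lambda+1)}\rceil$ give the first term of (4.5). ∎

## 6. The best rate for delta-sequences

A delta-sequence estimator must fix its resolution without knowing where the dependence is strong. The next theorem gives the cost of this.

THEOREM 6.1. *Assume (2.4). For $\mathcal R_{\rm pt}$, and for $\mathcal R_q$ with $1\le q\le2$, a delta-sequence estimator is minimax up to a constant. For $2<q<\infty$, the infimum of $\mathcal R_q$ over all estimators (2.5) is, up to constants,*
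$$\Big(\frac\kappa n\Big)^a+\Big(\frac{M_*^2}{N^q}\Big)^{\lambda/((2\lambda+1)q-2)}+\Big(\frac{M_*}{N^{q-1}}\Big)^{\lambda/((\lambda+1)q-2)}.\tag{6.1}$$
*The lower bound also holds on the restricted class of Theorem 5.1.*

PROOF. For the pointwise risk, use $\hat f_k$ with $2^k\asymp m_*$ and apply (3.4). For $q\le2$, (3.4) and (3.6) give, with $m=2^k$,
$$\mathcal R_q(\hat f_k)^2\le C\{m^{-2\lambda}+\kappa m/n+\min(m,M)/N\}.$$
Take $m\asymp m_*$ if $M\ge m_*$, and $m\asymp(n/\kappa)^{1/(2\lambda+1)}$ otherwise. This gives the rate (4.4).

Now let $2<q<\infty$. For real $m\ge1$ put
$$\Psi(m)=\min(1,M/m)^{1/q}\max\{(m/N)^{1/2},\,(m/N)^{1-1/q}\}.$$
This function is continuous and increasing, and $\Psi(m_*)\le m_*^{-\lambda}$. So $\Psi(m)=m^{-\lambda}$ has a unique root $m_0\ge m_*$.

If $M\ge m_*$, then $m_0=m_*$. Thus in all cases $m_0$ is unchanged when $M$ is replaced by $M_*$. It is then the smaller of the roots of
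$$(M_*/m)^{1/q}(m/N)^{1/2}=m^{-\lambda}\qquad\text{and}\qquad(M_*/m)^{1/q}(m/N)^{1-1/q}=m^{-\lambda}.$$
Solving these equations shows that (6.1) has the order of $(\kappa/n)^a+m_0^{-\lambda}$.

For the upper bound, let $2^k$ be the largest power of two not exceeding $\min\{m_0,(n/\kappa)^{1/(2\lambda+1)}\}$. Since $w_k\le1$, (3.4) and (3.6) give
$$\mathcal R_q(\hat f_k)\le C\{b_k+(\kappa/n)^a+\Psi(2^k)\}\le C\{(\kappa/n)^a+m_0^{-\lambda}\}.$$

For the lower bound, let $\hat f$ be of the form (2.5), and write $\mathcal R=\mathcal R_q(\hat f)$. By Theorem 5.1, we need only show that $\mathcal R\ge cm_0^{-\lambda}$. Use the construction of Section 5 with $m=\lceil m_0\rceil$, and put
$$d_j(x)=\int\delta(x,y)u_j(y)\,dy .$$

We first examine the bias. Take $\gamma=1$, $J=m$ and $\alpha=m^{-\lambda}/2$. By (5.2), the average of $\omega_j\{\mathrm E_\omega\hat f(x)-f_\omega(x)\}$ over $\omega\in\{-1,1\}^m$ is $\alpha\{d_j(x)-u_j(x)\}$. Jensen's inequality gives
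$$\mathcal R^q\ge cm^{-\lambda q}\sum_{j=1}^m\int_{I_j}|d_j-u_j|^q.\tag{6.2}$$

We next examine the fluctuations. Take $\gamma=1/T$, $J=\min(m,\lfloor M/36\rfloor)$ and $\alpha=0$. The times at which labels are drawn divide $\{1,\dots,n\}$ into runs. Fix $j\in\Gamma$, and let $H$ be the number of runs of length at least $T/2$ with label $(j,+)$ or $(j,-)$. Put $l=\lceil T/2\rceil$. Counting the possible starting times gives
$$\mathrm EH\ge(n-l+1)\,\gamma(1-\gamma)^{l-1}\cdot4\eta\ge\frac N{32m}.$$
Since $H$ is an integer and $q>2$, we have $\mathrm EH^{q/2}\ge\max\{\mathrm EH,(\mathrm EH)^{q/2}\}$.

Condition on the runs and their labels, except for the signs of the labels $(j,\pm)$. These signs are then independent and symmetric. We have $F_{j,+}-F_{j,-}=16mu_j$. Hence the sign of a run of length $l'$ contributes $\pm8ml'd_j(x)/n$ to the mean of $\hat f(x)$ given all the labels. The conditional variance of $\hat f(x)$ is therefore at least $H\{4md_j(x)/N\}^2$. By the conditional Jensen inequality,
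$$\mathrm E|\hat f(x)-f(x)|^q\ge c|d_j(x)|^q\max\{(m/N)^{q-1},\,(m/N)^{q/2}\}.$$
Integrate over $I_j$, sum over $j\in\Gamma$, and apply Lemma 5.1. Averaging over all sets $\Gamma$ of size $J$ then yields
$$\mathcal R^q\ge c\,\Psi(m)^q\sum_{j=1}^m\int_{I_j}|d_j|^q.\tag{6.3}$$

By (5.1), $\sum_j\int_{I_j}|u_j|^q$ is a positive constant. So at least one of the sums in (6.2) and (6.3) is bounded below by a positive constant. Hence $\mathcal R\ge c\min\{m^{-\lambda},\Psi(m)\}\ge cm_0^{-\lambda}$. ∎

*Remark.* Fix $\nu$, $\varepsilon$, $M$ and $2<q<\infty$. The minimax risk then has the order of
$$n^{-a}+N^{-(\lambda+1/q)/(2\lambda+1)},$$
while every delta-sequence estimator has risk at least of order
$$n^{-a}+N^{-\lambda/(2\lambda+1-2/q)}.$$
The first power of $N$ decays faster, because
$$(\lambda+1/q)(2\lambda+1-2/q)-\lambda(2\lambda+1)=(q-2)/q^2>0.$$
This proves assertion (iii) of the introduction. For example, let $\lambda=1/4$, $q=4$ and $T=n^{1/2}$. Then $\tilde f$ attains the rate $n^{-1/6}$ of the independent case, and the best delta-sequence attains only $n^{-1/8}$.

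## 7. Processes with bounded transition densities

Condition (2.2) is a weak form of an upper bound on the transition density. Let $\mathcal D'$ be the class obtained from $\mathcal D$ by replacing (2.2) with the requirement that the one-step transition density be at most $M$. The upper bound below rests on a familiar covariance calculation, and Section 5 shows that it is sharp in both $M$ and $T$.

THEOREM 7.1. *Let $M\ge36$ and $1\le T\le n$. Over $\mathcal D'$, the minimax pointwise risk and the minimax $L^q$ risk for each $1\le q<\infty$ are, up to constants,*
$$n^{-a}+\min\{(T/n)^a,\,(TM/n)^{1/2}\}.$$
*This rate is attained by $\tilde f$, and also by a delta-sequence estimator.*

PROOF. Let $\mu$ be $M$ times Lebesgue measure. The function $p^{(1)}(\cdot,A)$ lies between $0$ and $\mu(A)$, so (2.3) gives
$$\sum_{j\ge0}\sup_\xi|p^{(j)}(\xi,A)-\pi(A)|\le1+6T\min\{1,\mu(A)\}.$$
By Lemma 3.1, (3.4) and (3.5) hold with this $\mu$ and with $\kappa=1$. The proofs of (4.7) and (4.8) apply, since $\mu([0,1))=M$. The function $\zeta$ is now constant, so $\zeta^2\le CM/N$. Thus (4.7) gives the stated rate at every point.

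Moreover, $v_k=2^k/n+\min(2^k,M)/N$ at every point. By (3.4), the histogram attains the rate with $2^k\asymp m_*$ if $M\ge m_*$, and with $2^k\asymp n^{1/(2\lambda+1)}$ otherwise.

For the lower bound, note that (5.3) is at most $1/\eta=32m$, and is at most 1 when $\gamma=1$. Hence (5.4) holds over $\mathcal D'$ for choice (c) in the proof of Theorem 5.1. It also holds for $\gamma=1$ and $J=m=\lceil n^{1/(2\lambda+1)}\rceil$. These two choices give the second and the first term respectively. ∎

*Remark.* We have kept to the real line and to $\lambda\le1$, as in [10], and the estimator $\tilde f$ uses the Lipschitz condition (2.1) as known. The numbers $1/4$ and $36$ in (2.4) are needed only for the lower bounds, and we have not tried to optimize them.
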